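\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\di}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\Limsup}{Limsup}
\DeclareMathOperator*{\Liminf}{Liminf}

\title{Exact Criteria for Metric 2-Regularity via Flat Directions}
\author{Claude}
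\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric 2-regularity measures how fast a set-valued mapping regains metric regularity when one leaves a singular point in a given direction. Jelitte and Mordukhovich expressed this property through the subderivative of the least singular value function, and they obtained pointbased sufficient conditions by bounding the subderivative from below. We derive an exact formula instead. It applies to the sum of a smooth mapping and a set-valued mapping with two blocks. One block is polyhedral up to a $C^2$ change of variables, and the other is a convex set from a class containing all $C^2$-cone reducible sets. This gives a necessary and sufficient condition for metric 2-regularity together with its exact bound. For convex constraints the condition is of Robinson type and involves the cone of directions along which the linearized constraint can be met up to an error $o(t^2)$. We compute this cone for semidefinite systems and show that neither of our two assumptions on the convex set can be dropped.
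\end{abstract}

\section{Introduction}

At a degenerate solution of a generalized equation, metric regularity fails and stability has to be studied by second-order means. For smooth equations the classical tool is the \emph{2-regularity} of Tret'yakov \cite{Tr} and Avakov \cite{Av}. It was extended to constraints with a convex right-hand side in \cite{AAI} and to equations over convex sets in \cite{AI}. For set-valued mappings, Gfrerer \cite{Gf} introduced \emph{metric pseudo-regularity}, whose second-order version agrees with 2-regularity in the smooth single-valued case \cite{Gf,GO}. A closely related notion, due to Jelitte and developed by Jelitte and Mordukhovich \cite{JM}, is \emph{metric 2-regularity}. Recently, Izmailov and Jelitte \cite{IJ} have deduced covering theorems from Gfrerer's property, and Roubal \cite{Ro} has given sufficient conditions for higher-order covering at a fixed base point.

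The difficulty is to recognize these regularity properties from the data. By \cite[Theorem~6]{JM}, metric 2-regularity at a singular point amounts to uniform positivity of a subderivative of the \emph{least singular value} (LSV) function. That subderivative is only estimated in \cite{JM}, so the resulting pointbased conditions for set-valued mappings are sufficient but not necessary. The central one, \cite[Theorem~8]{JM}, concerns $F+C$ with $F$ smooth and $C$ polyhedral. Sufficient conditions for constraint mappings are also given by Gfrerer \cite{Gf} and, through upper estimates of pseudo-coderivatives, by Benko and Mehlitz \cite{BM}. We know of no earlier pointbased characterization for second-order cone or semidefinite constraints.

We improve \cite[Theorem~8]{JM} in three ways. Our condition is \emph{necessary and sufficient}, it yields the \emph{exact bound} of the regularity constants, and it allows $C$ to be \emph{nonpolyhedral}. For example, if $Q\subset\R^m$ is a $C^2$-cone reducible convex set and $F(\bar u)\in Q$, then $F(\cdot)-Q$ is metrically 2-regular around $(\bar u,0)$ relative to $w$ exactly when
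\[
\rge F'(\bar u)+F''(\bar u)[w,\M]-T_Q(F(\bar u))=\R^m .
\]
Here $\M$ is the cone of \emph{flat directions}, i.e., of those $h$ for which
\[
\liminf_{t\searrow0,\ h'\to h}t^{-2}\di[F(\bar u)+tF'(\bar u)h',Q]=0 .
\]
It lies between the preimages under $F'(\bar u)$ of the radial cone and of the tangent cone to $Q$. Neither of these two preimages gives a correct criterion for semidefinite constraints.

Section~\ref{s2} fixes the terminology. Section~\ref{s3} proves a duality between flat directions and rescaled normals for mappings with convex graphs. In Section~\ref{s4} we use it to compute subderivatives of the LSV function. Section~\ref{s5} contains the main result, Theorem~\ref{main}, and its consequences for polyhedral mappings and Gfrerer regularity. Section~\ref{s6} treats convex and semidefinite constraint systems and shows that the assumptions are needed. Section~\ref{s7} lists what remains open.

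\section{Basic Definitions and Preliminaries}\label{s2}

All spaces are Euclidean, $\B$ is the closed unit ball, and $K^\circ$ is the polar of a cone $K$. We write $T_X(x)$ for the contingent cone and $N_X(x)$ for the limiting normal cone to a set $X$, and $\Limsup$, $\Liminf$ for outer and inner limits of sets; see \cite{RW}. A set is \emph{polyhedral} if it is a finite union of convex polyhedra, and a mapping is polyhedral if its graph is. We use the conventions $\inf\varnothing=\min\varnothing=\infty$, $1/\infty=0$, and $1/0=\infty$.

Let $S:\R^n\rightrightarrows\R^m$ have a graph that is closed around $(\bar u,\bar y)\in\gph S$. Its graphical derivative and coderivative are
\[
DS(u|y)(w):=\{\mu\mid(w,\mu)\in T_{\gph S}(u,y)\},\qquad
D^*S(u|y)(z):=\{v\mid(v,-z)\in N_{\gph S}(u,y)\}.
\]
The LSV function of the coderivative is
\[
\Reg(u,y;S):=\inf\{\|v\|\mid v\in D^*S(u|y)(z),\ \|z\|=1\},
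\]
with the value $\infty$ off the graph. Recall that $S$ is metrically regular around $(u,y)\in\gph S$ with constant $c$ if $\di[u',S^{-1}(y')]\le c\di[y',S(u')]$ for all $(u',y')$ near $(u,y)$. By the Mordukhovich criterion \cite{Mo}, \cite[Theorem~9.43]{RW}, the infimum of such constants is $1/\Reg(u,y;S)$ wherever the graph is locally closed.

For a unit vector $w$, put
\[
r_S(w,\mu):=\liminf_{\substack{t\searrow0\\(w',\mu')\to(w,\mu)}}\frac{\Reg(\bar u+tw',\bar y+t\mu';S)}{t},\qquad r_S(w):=\inf_{\mu\in\R^m}r_S(w,\mu).
\]
If $\Reg(\bar u,\bar y;S)=0$, then $r_S(w,\mu)$ is the subderivative $d\Reg(\bar u,\bar y;S)(w,\mu)$. Otherwise it equals $\infty$, because $\Reg$ is lower semicontinuous at $(\bar u,\bar y)$. It also equals $\infty$ when $\mu\notin DS(\bar u|\bar y)(w)$. By passing to subsequences, we see that $r_S(w,\mu)$ is the infimum of $\|a\|$ over all sequences with
\begin{equation}\label{seq}
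\begin{gathered}
t_k\searrow0,\qquad (w_k,\mu_k,a_k,z_k)\to(w,\mu,a,z),\qquad\|z\|=1,\\
(t_ka_k,-z_k)\in N_{\gph S}(\bar u+t_kw_k,\bar y+t_k\mu_k).
\end{gathered}
\end{equation}
Limits of this kind were introduced in \cite{Gf}. In the terminology of \cite{BM}, they define Gfrerer's pseudo-coderivative of order two.

We use the directional neighborhoods $V_{\varepsilon,\delta}(x;d):=x+(\varepsilon\B\cap\cone(d+\delta\B))$.

\begin{definition}\label{m2r}
Let $\|w\|=1$ and $DS(\bar u|\bar y)(w)\ne\varnothing$. Then $S$ is \emph{metrically 2-regular} around $(\bar u,\bar y)$ relative to $w$ with constant $c>0$ if for every $\rho>0$ there are $\varepsilon,\delta>0$ such that $S$ is metrically regular with constant $c/\|u-\bar u\|$ around each $(u,y)\in\gph S$ satisfying
\[
u\in V_{\varepsilon,\delta}(\bar u;w)\setminus\{\bar u\},\qquad\|y-\bar y\|\le\rho\|u-\bar u\|.
\]
The infimum of these constants $c$ is the \emph{exact bound} of metric 2-regularity.
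\end{definition}

The following is the criterion of \cite[Theorem~6]{JM}. We include the short proof because of Remark~\ref{rem.def}.

\begin{lemma}\label{rate}
In the setting of Definition~\ref{m2r}, $S$ is metrically 2-regular if and only if $r_S(w)>0$. The exact bound is $1/r_S(w)$.
\end{lemma}

\begin{proof}
Suppose the property holds with constant $c$. Given $\mu$, apply it with $\rho=\|\mu\|+1$. For small $t$ and $(w',\mu')$ near $(w,\mu)$ we get $\Reg(\bar u+tw',\bar y+t\mu';S)\ge t\|w'\|/c$. Hence $r_S(w)\ge1/c$.

Suppose it fails with constant $c$ for some $\rho$. Taking $\varepsilon=\delta=1/k$, we find $(u_k,y_k)\in\gph S$ with $0<t_k:=\|u_k-\bar u\|\to0$, $(u_k-\bar u)/t_k\to w$, $\|y_k-\bar y\|\le\rho t_k$, and $\Reg(u_k,y_k;S)\le t_k/c$. A cluster point $\mu$ of $(y_k-\bar y)/t_k$ then satisfies $r_S(w,\mu)\le1/c$.
\end{proof}

\begin{remark}\label{rem.def}
The definition in \cite{JM} uses one radius $\rho_0>\sup\{\|\mu\|\mid\mu\in DS(\bar u|\bar y)(w)\}$. If this supremum is finite, the two definitions agree, since the cluster point in the proof above belongs to $DS(\bar u|\bar y)(w)$. For constraint mappings the supremum is typically infinite. The property verified in \cite{JM} in that case is condition (c) of \cite[Theorem~6]{JM}, which reads $r_S(w)>0$. Definition~\ref{m2r} is thus equivalent to that condition in both cases.
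\end{remark}

Following \cite{Gf,JM}, we call $S$ \emph{Gfrerer regular} around $(\bar u,\bar y)$ relative to $(w,\mu)$ if there are $\varepsilon,\delta,c>0$ such that $\|u-\bar u\|\di[u,S^{-1}(y)]\le c\di[y,S(u)]$ for all $(u,y)\in V_{\varepsilon,\delta}((\bar u,\bar y);(w,\mu))$ with $\di[y,S(u)]\le\delta\|u-\bar u\|^2$. For $\mu\in DS(\bar u|\bar y)(w)$, \cite[Theorem~11]{JM}, which is based on \cite{Gf}, states that
\begin{equation}\label{gf}
S\text{ is Gfrerer regular relative to }(w,\mu)\iff r_S(w,\mu)>0 .
\end{equation}

We now describe the convex sets to be considered. For a closed convex set $Q$ and $\bar q\in Q$, let
\[
T^2_Q(\bar q,v):=\Liminf_{t\searrow0}\frac{Q-\bar q-tv}{t^2/2}
\]
be the inner second-order tangent set. It is closed and convex. The set $Q$ is \emph{second-order regular} at $\bar q$ \cite[Definition~3.85]{BS} if $\di[r_k,T_Q^2(\bar q,v)]\to0$ whenever $\bar q+t_kv+\frac12t_k^2r_k\in Q$, $t_k\searrow0$, and $t_kr_k\to0$. In that case $T^2_Q(\bar q,v)\neq\varnothing$ exactly when $v\in T_Q(\bar q)$.

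\begin{definition}\label{adm}
A closed convex set $Q$ has \emph{bounded curvature} at $\bar q\in Q$ if, for some $\kappa\ge0$,
\begin{equation}\label{bc}
\di[\bar q+v,Q]\le\kappa\|v\|^2\quad\text{for all }v\in T_Q(\bar q).
\end{equation}
It is \emph{admissible} at $\bar q$ if, in addition, it is semialgebraic or second-order regular at $\bar q$.
\end{definition}

Since $\di[\bar q+v,Q]\le\|v\|$, it is enough to check \eqref{bc} for small $v$.

\begin{remark}\label{classes}
A closed convex cone $D$ has bounded curvature at $0$. It is also second-order regular there: for $v\in D$, the set $T^2_D(0,v)=T_D(v)$ contains every $r$ with $tv+\frac12t^2r\in D$ for some $t>0$. Both properties are clearly preserved by products and affine isomorphisms.

They also pass from a closed convex set $D$ at $g(\bar q)$ to a closed convex set $Q$ that coincides near $\bar q$ with $g^{-1}(D)$, provided that $g$ is $C^2$ and Robinson's constraint qualification holds. For second-order regularity this is \cite[Proposition~3.88]{BS}. For \eqref{bc}, note that $v\in T_Q(\bar q)$ implies $g'(\bar q)v\in T_D(g(\bar q))$, so $\di[g(\bar q+v),D]=O(\|v\|^2)$. Robinson's error bound \cite[Theorem~2.87]{BS} then gives $\di[\bar q+v,Q]=O(\|v\|^2)$.

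Hence all $C^2$-cone reducible sets \cite[Definition~3.135]{BS} are admissible. These include convex polyhedra, second-order cones, semidefinite cones, and their products. Sets given by strictly feasible linear matrix inequalities are admissible as well.
\end{remark}

\section{Flat Directions of Convex Mappings}\label{s3}

In this section, $\Lambda:\R^n\rightrightarrows\R^m$ has a closed convex graph $G$ containing the origin. The sets
\[
G_t:=\{(h,\xi)\mid(th,t^2\xi)\in G\},\qquad t>0,
\]
are closed, convex, and contain the origin. Put $W^+:=\Limsup_{t\searrow0}G_t$ and $W^-:=\Liminf_{t\searrow0}G_t$. Since $(h,\xi)\in G_{st}$ if and only if $(sh,s^2\xi)\in G_t$, we have
\begin{equation}\label{scal}
(h,\xi)\in W^+,\ s>0\quad\Longrightarrow\quad(sh,s^2\xi)\in W^+ .
\end{equation}

\begin{definition}
The \emph{cone of flat directions} of $\Lambda$ is
\[
\M(\Lambda):=\{h\mid(h,0)\in W^+\}=\Big\{h\ \Big|\ \liminf_{t\searrow0,\ h'\to h}t^{-2}\di[0,\Lambda(th')]=0\Big\}.
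\]
\end{definition}

By \eqref{scal} this is a closed cone. It is convex if $W^+=W^-$, because inner limits of convex sets are convex. The next lemma gives two cases in which the limits coincide.

\begin{lemma}\label{conv}
If $G$ is semialgebraic or second-order regular at the origin, then $W^+=W^-$. In the second case this set equals $\{(h,\xi)\mid\xi\in\cl\Xi(h)\}$, where
\[
\Xi(h):=\{\xi\mid 2(e,\xi)\in T^2_G(0,(h,0))\text{ for some }e\in\R^n\}.
\]
\end{lemma}

\begin{proof}
Let $G$ be semialgebraic. For each $x$, the function $t\mapsto\di[x,G_t]$ is semialgebraic and bounded by $\|x\|$, so it has a limit as $t\searrow0$. This limit is $0$ if $x\in W^+$, and then $x\in W^-$.

Let $G$ be second-order regular at the origin. If $2(e,\xi)\in T^2_G(0,(h,0))$, then $G_t$ contains a point $(h+te+o(t),\xi+o(1))$, so $(h,\xi)\in W^-$. As $W^-$ is closed, this holds for all $\xi\in\cl\Xi(h)$. Conversely, let $G_{t_k}\ni(h_k,\xi_k)\to(h,\xi)$ with $t_k\searrow0$, and put $r_k:=2((h_k-h)/t_k,\xi_k)$. Then $t_k(h,0)+\frac12t_k^2r_k\in G$ and $t_kr_k\to0$. Hence $\di[\xi_k,\Xi(h)]\to0$, i.e., $\xi\in\cl\Xi(h)$.
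\end{proof}

On the dual side, we consider the cone
\[
Z(\Lambda):=\{z\mid\langle z,\xi\rangle\ge0\text{ for all }\xi\in\rge\Lambda\}=\{z\mid(0,-z)\in N_G(0)\}.
\]
We also consider the cone $\NN(\Lambda)$ of \emph{rescaled normals}. It consists of the limits of all convergent sequences $(b_k,-z_k)$ for which there are $t_k\searrow0$ and $g_k\in G$ with
\begin{equation}\label{resc}
\|g_k\|=O(t_k),\qquad(t_kb_k,-z_k)\in N_G(g_k).
\end{equation}
The vectors $z_k$ may converge much more slowly than $t_k$, so \eqref{resc} cannot be treated by differentiating the normal cone mapping. Moreover, the set of limits $b$ attached to a given limit $z$ may vary with $z$. Nevertheless, the closure of $\NN(\Lambda)$ is a product when $G$ is admissible.

\begin{theorem}\label{dual}
The following assertions hold.
\begin{enumerate}
\item[\bf(a)] $\M(\Lambda)^\circ\times(-Z(\Lambda))\subset\cl\NN(\Lambda)$.
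\item[\bf(b)] If $G$ is admissible at the origin, then $\M(\Lambda)^\circ\times(-Z(\Lambda))=\cl\NN(\Lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We adapt the standard argument showing that the normals to a closed convex set are dense in the polar of its recession cone. By \cite[Theorem~4.18]{RW}, there is a sequence $t_k\searrow0$ along which $G_{t_k}$ converges to a set $W$. This set is closed and convex, and $0\in W\subset W^+$. Fix $x=(b,-z)$ with $b\in\M(\Lambda)^\circ$ and $z\in Z(\Lambda)$. For $s>0$, let $\pi_s$ be the projection of $sx$ onto $W$.

\emph{Step 1: $x-\pi_s/s\in\NN(\Lambda)$ for each $s>0$.} Let $(h_k,\xi_k)$ be the projection of $sx$ onto $G_{t_k}$. Projections onto convergent closed convex sets converge \cite[Proposition~4.9]{RW}, so $(h_k,\xi_k)\to\pi_s$. The vector $(b_k,-z_k):=x-(h_k,\xi_k)/s$ is normal to $G_{t_k}$ at $(h_k,\xi_k)$. Therefore $(b_k/t_k,-z_k/t_k^2)$ is normal to $G$ at $g_k:=(t_kh_k,t_k^2\xi_k)$. Multiplying by $t_k^2$ gives \eqref{resc}.

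\emph{Step 2: $\pi_s/s\to0$ as $s\to\infty$.} Since $0\in W$, we have $\langle sx-\pi_s,-\pi_s\rangle\le0$, that is,
\begin{equation}\label{proj}
\|\pi_s/s\|^2\le\langle x,\pi_s/s\rangle .
\end{equation}
So $\pi_s/s$ is bounded. Let $(h,\xi)$ be a cluster point as $s\to\infty$. For $0<\lambda\le s$ we have $\lambda\pi_s/s\in W$, and hence $\lambda(h,\xi)\in W$ for every $\lambda>0$. By \eqref{scal}, $(h,\xi/\lambda)\in W^+$. Letting $\lambda\to\infty$ shows that $h\in\M(\Lambda)$, so $\langle b,h\rangle\le0$. Furthermore, $\langle z,\xi'\rangle\ge0$ for every $(h',\xi')\in G_t$, and thus $\langle z,\xi\rangle\ge0$. Now \eqref{proj} yields $\|(h,\xi)\|^2\le\langle b,h\rangle-\langle z,\xi\rangle\le0$.

The two steps together give $x\in\cl\NN(\Lambda)$.

(b) Let $g\in G$ and $\nu\in N_G(g)$, and let $g'$ be the projection of $2g\in T_G(0)$ onto $G$. By \eqref{bc},
\begin{equation}\label{semi}
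\langle\nu,g\rangle=\langle\nu,2g-g'\rangle+\langle\nu,g'-g\rangle\le4\kappa\|\nu\|\|g\|^2 .
\end{equation}
Take sequences as in \eqref{resc} with $(b_k,z_k)\to(b,z)$, and put $\nu_k:=(t_kb_k,-z_k)$. Passing to the limit gives $(0,-z)\in N_G(0)$, so $z\in Z(\Lambda)$.

Let $h\in\M(\Lambda)$. By Lemma~\ref{conv}, there are $(h_k,\xi_k)\in G_{t_k}$ converging to $(h,0)$. By \eqref{semi},
\[
t_k^2\big(\langle b_k,h_k\rangle-\langle z_k,\xi_k\rangle\big)=\langle\nu_k,(t_kh_k,t_k^2\xi_k)\rangle\le\langle\nu_k,g_k\rangle\le c\,t_k^2 ,
\]
where $c$ depends neither on $k$ nor on $h$. Thus $\langle b,\cdot\rangle\le c$ on the cone $\M(\Lambda)$, which forces $b\in\M(\Lambda)^\circ$. Since $\M(\Lambda)^\circ\times(-Z(\Lambda))$ is closed, the claim follows from (a).
\end{proof}

\section{Exact Subderivatives of the LSV Function}\label{s4}

From now on, $m=m_1+m_2$ and
\begin{equation}\label{S}
S(u):=F(u)+\big(P(u)\times(-Q)\big),\qquad\bar y:=F(\bar u)+(\bar p,-\bar q).
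\end{equation}
Either of $m_1$, $m_2$ may be zero, in which case the corresponding block is absent. We make three standing assumptions.
\begin{enumerate}
\item[\bf(A1)] $F:\R^n\to\R^m$ is $C^1$, and $F'$ is semidifferentiable at $\bar u$ for the unit vector $w$. That is, with $L:=F'(\bar u)$ there is a matrix $B$ such that $F'(\bar u+tw')=L+tB+o(t)$ as $t\searrow0$ and $w'\to w$.
\item[\bf(A2)] $P:\R^n\rightrightarrows\R^{m_1}$, $\bar p\in P(\bar u)$, and $DP(\bar u|\bar p)(w)\ne\varnothing$. Near $(\bar u,\bar p)$ we have $\gph P=\Phi^{-1}(\Omega)$, where $\Omega\subset\R^{n+m_1}$ is a finite union of convex polyhedral cones and $\Phi$ is a $C^2$ mapping with $\Phi(\bar u,\bar p)=0$ and $\Phi'(\bar u,\bar p)=I$.
\item[\bf(A3)] $Q\subset\R^{m_2}$ is closed and convex, and $\bar q\in Q$.
\end{enumerate}
We split $Lh=(L_1h,L_2h)$ and $z=(z_1,z_2)$ according to the two blocks. If $F$ is twice differentiable, then $B=F''(\bar u)[w,\cdot]$.

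For a polyhedral mapping $P$ we always take $\Phi$ to be a translation. More generally, the representation in (A2) exists if $\gph P=g^{-1}(D)$ near $\bar x:=(\bar u,\bar p)$, where $D$ is polyhedral, $g$ is $C^2$, and $g'(\bar x)$ has a right inverse $A$. One can then take
\[
\Phi(x):=x-\bar x+A\big(g(x)-g(\bar x)-g'(\bar x)(x-\bar x)\big),\qquad\Omega:=g'(\bar x)^{-1}T_D(g(\bar x)),
\]
because $g'(\bar x)\Phi(x)=g(x)-g(\bar x)$. In particular, $\gph P$ may be any $C^2$ submanifold.

Under (A2), $\eta\in DP(\bar u|\bar p)(w)$ means that $d:=(w,\eta)\in\Omega$. The set $\Omega$ is a cone, and near $d$ it coincides with $d+T_\Omega(d)$. Every normal to a closed cone is also a normal at its vertex. Hence
\begin{equation}\label{poly}
N_\Omega(td')=N_\Omega(d')\subset N_\Omega(d)\quad\text{for all }t>0\text{ and all }d'\in\Omega\text{ near }d.
\end{equation}
The cones $T_\Omega(x)^\circ$, $x\in\Omega$, are convex polyhedral and finite in number, and each limiting normal cone to $\Omega$ is a union of some of them. We can therefore fix a finite family $\K(\eta)$ of convex polyhedral cones in $\R^n\times\R^{m_1}$ such that
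\begin{equation}\label{pieces}
N_\Omega(w,\eta)=\bigcup_{K\in\K(\eta)}K^\circ ,
\end{equation}
and we do so with only finitely many different families as $\eta$ varies.

Each $K\in\K(\eta)$ gives a partial linearization of $S$ with a closed convex graph:
\[
\Lambda_K(h):=Lh+\{(p,\bar q-q)\mid(h,p)\in K,\ q\in Q\}.
\]
We write $\M_K:=\M(\Lambda_K)$ and
\begin{equation}\label{ZK}
Z_K:=Z(\Lambda_K)=\{z\mid-(L^\top z,z_1)\in K^\circ,\ z_2\in N_Q(\bar q)\}.
\end{equation}
The curvature of $Q$ is recorded in $\M_K$. The curvature of $\gph P$ enters through the matrix $B_\eta$ defined by
\begin{equation}\label{Beta}
B_\eta h:=Bh-L\tilde h-(\tilde p,0),\quad\text{where }(\tilde h,\tilde p):=\Phi''(\bar u,\bar p)\big[(w,\eta),(h,-L_1h)\big].
\end{equation}
Thus $B_\eta=B$ if $P$ is polyhedral. Finally, put
\begin{equation}\label{gamma}
\gamma(\eta):=\min_{K\in\K(\eta)}\ \min_{z\in Z_K,\ \|z\|=1}\di\big[0,B_\eta^\top z+\M_K^\circ\big].
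\end{equation}

\begin{theorem}\label{formula}
Under {\rm(A1)--(A3)} we have
\begin{equation}\label{DS}
DS(\bar u|\bar y)(w)=\{Lw+(\eta,-\zeta)\mid\eta\in DP(\bar u|\bar p)(w),\ \zeta\in T_Q(\bar q)\},
\end{equation}
and every $\eta\in DP(\bar u|\bar p)(w)$ satisfies
\begin{equation}\label{exact}
\inf_{\zeta\in T_Q(\bar q)}r_S\big(w,Lw+(\eta,-\zeta)\big)\le\gamma(\eta).
\end{equation}
If $Q$ is admissible at $\bar q$, then \eqref{exact} holds with equality, and the cones $\M_K$ are convex.
\end{theorem}

\begin{proof}
\emph{Step 1: a change of variables.} Define
\[
\Theta(x,q):=\big(u,F(u)+(p,-q)\big),\quad\text{where }(u,p):=\Phi^{-1}(x).
\]
This is a local $C^1$ diffeomorphism that carries $\Omega\times Q$ near $(0,\bar q)$ onto $\gph S$ near $(\bar u,\bar y)$. Its Jacobian $J(x)$ does not depend on $q$, and $J_0:=J(0)$ is given by $J_0(h,p,q)=(h,Lh+(p,-q))$. As $\Omega$ is a closed cone, $T_{\Omega\times Q}(0,\bar q)=\Omega\times T_Q(\bar q)$. This proves \eqref{DS}. Moreover,
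\begin{equation}\label{GK}
G_K:=\gph\Lambda_K=J_0\big(K\times(Q-\bar q)\big).
\end{equation}
The rules for normals under a change of coordinates and for products \cite[6.7 and 6.41]{RW} give
\begin{align}
\nu\in N_{\gph S}(\Theta(x,q))&\iff J(x)^\top\nu\in N_\Omega(x)\times N_Q(q),\label{n1}\\
\nu'\in N_{G_K}(J_0(x,q-\bar q))&\iff J_0^\top\nu'\in N_K(x)\times N_Q(q).\label{n2}
\end{align}

\emph{Step 2: transport of rescaled normals.} Fix $d:=(w,\eta)\in\Omega$, put $H:=\Phi''(\bar u,\bar p)[d,\cdot]$, and let $t_k\searrow0$ and $d_k\to d$. Then
\[
\Phi^{-1}(t_kd_k)=(\bar u,\bar p)+t_kd+o(t_k),\qquad(\Phi^{-1})'(t_kd_k)=I-t_kH+o(t_k).
\]
By (A1) and the chain rule, $J(t_kd_k)=J_0+t_kJ_1+o(t_k)$ with
\[
J_1(h,p,q):=(0,Bh)-J_0\big(H(h,p),0\big).
\]
Let $R:=J_1J_0^{-1}$. Since $J_0^{-1}(h,0)=(h,-L_1h,L_2h)$, the $\R^m$-component of $R(h,0)$ is $B_\eta h$. Hence the $\R^n$-component of $R^\top(0,z)$ is $B_\eta^\top z$.

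Suppose that $\nu_k=(t_ka_k,-z_k)$ and $\nu_k'=(t_kb_k,-z_k')$ are linked by
\begin{equation}\label{link}
J(t_kd_k)^\top\nu_k=J_0^\top\nu_k' .
\end{equation}
Then $\nu_k'=(I+t_kR^\top+o(t_k))\nu_k$ and $\nu_k=(I-t_kR^\top+o(t_k))\nu_k'$. Dividing the first components by $t_k$, we obtain
\begin{equation}\label{transport}
(a_k,z_k)\to(a,z)\iff(b_k,z_k')\to(a-B_\eta^\top z,\,z).
\end{equation}

\emph{Step 3: reduction to convex graphs.} Denote the left-hand side of \eqref{exact} by $r$. We claim that
\begin{equation}\label{red}
r=\min_{K\in\K(\eta)}\inf\big\{\|b+B_\eta^\top z\|\ \big|\ (b,-z)\in\NN(\Lambda_K),\ \|z\|=1\big\}.
\end{equation}
To prove ``$\ge$'', take sequences as in \eqref{seq} with $\mu=Lw+(\eta,-\zeta)$, and write their base points as $\Theta(t_kd_k,q_k)$. Since $J_0(d,\zeta)=(w,\mu)$, we have $d_k\to d$ and $(q_k-\bar q)/t_k\to\zeta$. Put $\nu_k:=(t_ka_k,-z_k)$ and define $\nu_k'$ by \eqref{link}. By \eqref{n1}, \eqref{poly}, and \eqref{pieces}, there is $K\in\K(\eta)$ such that $J_0^\top\nu_k'\in K^\circ\times N_Q(q_k)$ along a subsequence. By \eqref{n2}, $\nu_k'$ is then normal to $G_K$ at the point $J_0(0,q_k-\bar q)$, whose norm is $O(t_k)$. So \eqref{transport} gives $(a-B_\eta^\top z,-z)\in\NN(\Lambda_K)$, and the right-hand side of \eqref{red} is at most $\|a\|$.

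To prove ``$\le$'', let $K\in\K(\eta)$ and $(b,-z)\in\NN(\Lambda_K)$ with $\|z\|=1$. Take $t_k$, points $g_k=J_0(x_k,q_k-\bar q)$, and normals $\nu_k'\in N_{G_K}(g_k)$ that generate $(b,-z)$ as in \eqref{resc}. Along a subsequence, $(q_k-\bar q)/t_k$ converges to some $\zeta\in T_Q(\bar q)$. Define $\nu_k$ by \eqref{link} with $d_k:=d$. We have
\[
N_K(x_k)\subset K^\circ\subset N_\Omega(d)=N_\Omega(t_kd).
\]
Hence \eqref{n2} and \eqref{n1} show that $\nu_k$ is normal to $\gph S$ at
\[
\Theta(t_kd,q_k)=(\bar u,\bar y)+t_k\big(w,Lw+(\eta,-\zeta)\big)+o(t_k).
\]
By \eqref{transport} and \eqref{seq}, $r\le\|b+B_\eta^\top z\|$. This proves \eqref{red}.

\emph{Step 4: conclusion.} Since $\NN(\Lambda_K)$ is a cone, replacing it by its closure does not change \eqref{red}. So Theorem~\ref{dual}(a) gives \eqref{exact}. If $Q$ is admissible at $\bar q$, then $G_K$ is admissible at the origin, by \eqref{GK}, Remark~\ref{classes}, and the fact that $K$ is semialgebraic. Theorem~\ref{dual}(b) then gives equality, and Lemma~\ref{conv} gives the convexity of $\M_K$.
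\end{proof}

\section{Characterizations of Metric 2-Regularity}\label{s5}

We can now state and prove the main result.

\begin{theorem}\label{main}
Let $S$ be given by \eqref{S} under {\rm(A1)--(A3)}, and let $Q$ be admissible at $\bar q$. Then the following are equivalent:
\begin{enumerate}
\item[\bf(a)] $S$ is metrically 2-regular around $(\bar u,\bar y)$ relative to $w$.
\item[\bf(b)] The number $\gamma^*:=\inf\{\gamma(\eta)\mid\eta\in DP(\bar u|\bar p)(w)\}$, with $\gamma$ from \eqref{gamma}, is positive.
\end{enumerate}
The exact bound of metric 2-regularity is $1/\gamma^*$. If $P$ is polyhedral, these statements are also equivalent to:
\begin{enumerate}
\item[\bf(c)] For all $\eta\in DP(\bar u|\bar p)(w)$ and all $K\in\K(\eta)$,
\[
0\in\inter\big(\rge\Lambda_K+B\M_K\big).
\]
\end{enumerate}
The implication {\rm(a)}$\Rightarrow${\rm(b)} holds for every closed convex set $Q$.
\end{theorem}

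\begin{proof}
By Theorem~\ref{formula}, $DS(\bar u|\bar y)(w)\neq\varnothing$ and $r_S(w)\le\gamma^*$, with equality if $Q$ is admissible. All claims about (a), (b), and the exact bound now follow from Lemma~\ref{rate}.

Let $P$ be polyhedral. Then $B_\eta=B$, and only finitely many cones $K$ occur. The inner minimum in \eqref{gamma} is taken over a compact set. So (b) fails exactly when, for one of these cones, some nonzero $z\in Z_K$ satisfies $-B^\top z\in\M_K^\circ$. Both $\rge\Lambda_K$ and $B\M_K$ contain the origin, so this says that $\langle z,\cdot\rangle$ is nonnegative on their sum. The sum is convex. By separation, such a vector $z\neq0$ exists if and only if the origin is not an interior point of the sum.
\end{proof}

Without the convex block, Theorem~\ref{formula} determines the subderivative in each single direction. We then obtain a characterization of Gfrerer regularity as well.

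\begin{corollary}\label{cor.poly}
Let $S=F+P$ satisfy {\rm(A1)} and {\rm(A2)} with $m_2=0$, and put $H_K(z):=\{v\mid(v,-z)\in K^\circ\}$. For $\eta\in DP(\bar u|\bar p)(w)$, the number $r_S(w,Lw+\eta)$ is the minimum of
\[
\di\big[0,B_\eta^\top z+L^\top\nu+H_K(\nu)\big]
\]
over all $K\in\K(\eta)$, all $\nu\in\R^m$, and all unit vectors $z$ with $0\in L^\top z+H_K(z)$. The mapping $S$ is Gfrerer regular around $(\bar u,\bar y)$ relative to $(w,Lw+\eta)$ if and only if every $K\in\K(\eta)$ satisfies
\begin{equation}\label{impl}
\left.\begin{array}{l}0\in L^\top z+H_K(z),\\0\in B_\eta^\top z+L^\top\nu+H_K(\nu)\end{array}\right\}\Longrightarrow z=0 .
\end{equation}
If $P$ is polyhedral, then $S$ is metrically 2-regular relative to $w$ if and only if \eqref{impl} holds for all such $\eta$ and $K$.
\end{corollary}

\begin{proof}
Here $\gph\Lambda_K$ is a closed cone, so $(h,\xi)$ lies in its rescaling with parameter $t$ exactly when $(h,t\xi)\in\gph\Lambda_K$. Hence $\M_K=\{h\mid(h,-Lh)\in K\}$. By the Farkas lemma, $\M_K^\circ=\bigcup_\nu\big(L^\top\nu+H_K(\nu)\big)$. By \eqref{ZK}, $Z_K=\{z\mid0\in L^\top z+H_K(z)\}$. It remains to apply Theorems~\ref{formula} and \ref{main} together with \eqref{gf}.
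\end{proof}

For polyhedral $P$, the condition of \cite[Theorem~8]{JM} is \eqref{impl} with the full coderivative $D^*P(\bar u|\bar p)$ in place of $H_K$. Since $K^\circ\subset N_\Omega(0)$, we have $H_K(z)\subset D^*P(\bar u|\bar p)(z)$, so that theorem follows from Corollary~\ref{cor.poly}. For polyhedral constraint mappings, the sufficiency part of the corollary is close to the directional conditions in \cite{Gf,BM}.

The next two examples show the gain in the polyhedral case and the role of the correction \eqref{Beta}.

\begin{example}
Let $F(u)=u^2$, $P=N_{\R_+}$, $\bar u=\bar p=0$, and $w=1$. Then $\eta=0$ and $N_\Omega(1,0)=\{0\}\times\R$, so we may take a single cone $K$, with $H_K\equiv\{0\}$. Thus $S$ is metrically 2-regular with exact bound $1/2$. The condition of \cite[Theorem~8]{JM} fails, because $0\in D^*P(0|0)(z)$ for all $z$ and $D^*P(0|0)(0)=\R$.
\end{example}

Below, $\Delta_X$ denotes the mapping with graph $X\times\{0\}$.

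\begin{example}
Let $P=\Delta_X$ with $X=\{u\in\R^3\mid u_2+u_3^2=0\}$, and let $F(u)=(u_1^2+u_2+\theta u_3^2,\,u_1)$, $\bar u=0$, and $w=(0,0,1)$. Take $\Phi(u,p)=(u_1,u_2+u_3^2,u_3,p)$ and $K=\Omega=\{(h,0)\mid h_2=0\}$. Then
\[
Z_K=\R\times\{0\},\qquad\M_K=\R w,\qquad B_0h=(2(\theta-1)h_3,0).
\]
Hence $\gamma^*=2|\theta-1|$. The value $\theta=1$ gives the irregular mapping of \cite[Example~5]{JM}. For every other $\theta$ the mapping is metrically 2-regular, although the assumption $\rge L^\top\cap N_X(0)=\{0\}$ of \cite[Theorem~9]{JM} fails.
\end{example}

\begin{remark}
Let $P=\Delta_X$ for a convex polyhedron $X$ with $\bar u=0\in X$, and let $w\in T_X(0)$. Put $T_w:=T_X(0)+\R w$. Theorem~\ref{main}(c) with $K=T_w\times\{0\}$ shows that $F+\Delta_X$ is metrically 2-regular if and only if
\[
LT_w+B(T_w\cap\ker L)=\R^m .
\]
It is asked in \cite[Remark~4]{JM} whether the condition $L(\operatorname{span}X)+B(T_X(0)\cap\ker L)=\R^m$ from \cite{AI} is sufficient. It is sufficient when $w$ lies in the relative interior of $T_X(0)$, since then $T_w=\operatorname{span}X$. It is not sufficient in general, as $X=\R^2_+$, $F(u)=u_2$, and $w=(1,0)$ show.
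\end{remark}

\begin{remark}
The coupled systems $\varphi(x,\sigma)=0$, $x\in X$, $0\in\Gamma(\sigma)$ of \cite[Section~7]{JM}, which include the variational systems of \cite[Section~8]{JM}, have the form \eqref{S}. One takes $F=(\varphi,0,-x)$, $P(x,\sigma)=\{0\}\times\Gamma(\sigma)$, and $Q=-X$. For polyhedral $\Gamma$, Theorem~\ref{main} therefore characterizes their metric 2-regularity whenever $X$ is admissible. A nonconvex polyhedral set $X$ is covered by including it in $P$.
\end{remark}

\section{Applications to Convex and Semidefinite Constraint Systems}\label{s6}

We first express flatness through the ``sigma term'' of second-order optimality theory \cite{BS}. We write $\sigma(z,X):=\sup_{x\in X}\langle z,x\rangle$.

\begin{proposition}\label{sigma}
Let $Q$ be second-order regular at $\bar q$. Then $h\in\M_K$ if and only if
\[
(h,-L_1h)\in K,\qquad L_2h\in T_Q(\bar q),\qquad\sigma\big(z_2,T^2_Q(\bar q,L_2h)\big)=0\ \text{ for all }z\in Z_K .
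\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{conv} to the set \eqref{GK}. It shows that $h\in\M_K$ if and only if $0\in\cl\Xi(h)$. Since $J_0^{-1}(h,0)=(h,-L_1h,L_2h)$, the set $\Xi(h)$ is empty unless the first two conditions hold. If they hold, then $\Xi(h)$ is nonempty and convex, and
\[
2\Xi(h)=\{Le+(p,-r)\mid(e,p)\in K+\R(h,-L_1h),\ r\in T^2\},\qquad T^2:=T_Q^2(\bar q,L_2h).
\]
By separation, $0\in\cl\Xi(h)$ if and only if $\iota(z):=\inf_{\xi\in2\Xi(h)}\langle z,\xi\rangle\le0$ for all $z$.

For $q\in Q$ and $s\ge0$ we have $T^2+s(q-\bar q)\subset T^2$. To see this, replace an arc $q(t)$ in $Q$ by $(1-st^2/2)q(t)+(st^2/2)q$. Thus $\Xi(h)+\cone(\rge\Lambda_K)\subset\Xi(h)$, and $\iota(z)=-\infty$ for $z\notin Z_K$.

Now let $z\in Z_K$. The linear form $(e,p)\mapsto\langle z,Le+(p,0)\rangle$ is nonnegative on $K$. At $(h,-L_1h)\in K$ it takes the value $\langle z_2,L_2h\rangle\le0$, which must therefore be zero. Hence $\iota(z)=-\sigma(z_2,T^2)$. Finally, $\sigma(z_2,T^2)\le0$ because $z_2\in N_Q(\bar q)$ and $\langle z_2,L_2h\rangle=0$. So $\iota(z)\le0$ exactly when $\sigma(z_2,T^2)=0$.
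\end{proof}

For the rest of this section, let $m_1=0$. Then $S=F(\cdot)-Q$, the only cone needed is $K=\R^n$, and we omit the index $K$:
\[
Z=N_Q(\bar q)\cap\ker L^\top,\qquad\M=\Big\{h\ \Big|\ \liminf_{t\searrow0,\ h'\to h}t^{-2}\di[\bar q+tLh',Q]=0\Big\}.
\]

\begin{corollary}\label{cor.conv}
Let $F$ satisfy {\rm(A1)}, and let $Q$ be admissible at $\bar q$. Then $F(\cdot)-Q$ is metrically 2-regular around $(\bar u,F(\bar u)-\bar q)$ relative to $w$ if and only if
\begin{equation}\label{rob}
\rge L+B\M-T_Q(\bar q)=\R^m .
\end{equation}
The reciprocal of the exact bound is
\[
\gamma^*=\min_{z\in Z,\ \|z\|=1}\ \max_{h\in\M\cap\B}\langle-z,Bh\rangle .
\]
\end{corollary}

\begin{proof}
Both \eqref{rob} and Theorem~\ref{main}(c) say that no nonzero $z\in Z$ is nonnegative on $B\M$. The formula follows from \eqref{gamma}, since $\di[x,\M^\circ]=\max_{h\in\M\cap\B}\langle x,h\rangle$ for a closed convex cone $\M$.
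\end{proof}

The earlier conditions correspond to the other three cones in the chain
\[
\ker L\ \subset\ L^{-1}\cone(Q-\bar q)\ \subset\ \M\ \subset\ L^{-1}T_Q(\bar q).
\]
With $\ker L$ in place of $\M$, \eqref{rob} becomes the sufficient condition of \cite[Proposition~4]{JM}. With the second cone, it becomes the 2-regularity with respect to a convex set used in \cite{AAI}. With the last cone, it becomes the condition for convex polyhedra in \cite[Lemma~9 and Remark~3]{JM}. The last three cones coincide if $Q$ is a convex polyhedron.

Let $\Sy^l$ be the space of symmetric $l\times l$ matrices with the trace inner product, and let $\Sy^l_+$ be the semidefinite cone. It is $C^2$-cone reducible \cite[Example~3.140]{BS}, so Corollary~\ref{cor.conv} applies to it.

\begin{proposition}\label{sdp}
Let $Q=\Sy^l_+$, let $\Pi$ be the orthogonal projector onto $\ker\bar q$, and let $\hat z$ be a matrix of maximal rank in $Z=\{z\preceq0\mid z\bar q=0,\ L^\top z=0\}$. Then
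\[
\M=\{h\mid\Pi(Lh)\Pi\succeq0,\ (Lh)\hat z=0\}.
\]
\end{proposition}

\begin{proof}
We use two formulas from \cite[Section~5.3]{BS}. First, $T_Q(\bar q)=\{V\mid\Pi V\Pi\succeq0\}$. Second, if $V\in T_Q(\bar q)$, $z\in N_Q(\bar q)$, and $\langle z,V\rangle=0$, then $\sigma(z,T_Q^2(\bar q,V))=2\langle z,V\bar q^\dagger V\rangle$, where $\bar q^\dagger$ is the pseudoinverse.

Let $V=Lh\in T_Q(\bar q)$ and $z\in Z$. Then $\langle z,V\rangle=0$, and the sigma term equals $-2\|(\bar q^\dagger)^{1/2}V(-z)^{1/2}\|^2$. It vanishes if and only if $(I-\Pi)Vz=0$. Since $z=\Pi z\Pi$, the positive semidefinite matrices $\Pi V\Pi$ and $-z$ are orthogonal. Their product is therefore zero, which gives $\Pi Vz=0$. So the sigma term vanishes if and only if $Vz=0$.

Finally, $\hat z+z\in Z$ for all $z\in Z$, so the range of $\hat z$ contains that of $z$. The claim now follows from Proposition~\ref{sigma}.
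\end{proof}

Thus $\M$ is the preimage under $L$ of the tangent cone at $\bar q$ to the face of $\Sy^l_+$ exposed by $\hat z$. This face results from exactly one step of facial reduction \cite{BW} applied to the linearized constraint $\bar q+Lh\succeq0$. The next example shows that no other cone in the chain above gives a correct criterion.

\begin{example}
Let $Q=\Sy^3_+$, $\bar u=0\in\R^3$, $w=(1,0,0)$, and $\bar q=F(0)$, where
\[
F(u)=\begin{pmatrix}1&u_2&u_3\\u_2&u_3&0\\u_3&0&u_1(\alpha u_2+\beta u_3)\end{pmatrix}.
\]
With $E:=\operatorname{diag}(0,0,1)$ we have $Z=\R_-E$ and $Bh=(\alpha h_2+\beta h_3)E$. Moreover,
\[
\ker L=L^{-1}\cone(Q-\bar q)=\{h_2=h_3=0\},\qquad\M=\{h_3=0\},\qquad L^{-1}T_Q(\bar q)=\{h_3\ge0\}.
\]
Hence $\gamma^*=|\alpha|$. For $(\alpha,\beta)=(1,0)$ the mapping is metrically 2-regular with exact bound $1$, although \eqref{rob} fails for the first two cones of the chain. For $(\alpha,\beta)=(0,1)$ it is not metrically 2-regular, although \eqref{rob} holds for the last cone.
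\end{example}

We finish by showing that both requirements in Definition~\ref{adm} are needed. Even for semialgebraic sets, the exponent $2$ in \eqref{bc} cannot be replaced by any smaller one.

\begin{example}\label{ex.exp}
Fix an integer $j\ge1$, and put $\alpha:=2-\frac1{j+1}$ and $\beta:=2+\frac1j$. The set
\[
Q:=\{q\in\R^3\mid x^{2j+1}+q_3x^{j+1}+q_2x^j+q_1\ge0\ \text{ for all }x\ge0\}
\]
is closed, convex, and semialgebraic. Young's inequality gives a constant $c>0$ with
\[
\{q\mid q_1\ge c(|q_2|^\alpha+|q_3|^\beta)\}\subset Q\subset\{q\mid q_1\ge0\}.
\]
At $\bar q=0$ we thus have $T_Q(0)=\{v\mid v_1\ge0\}$, and $\di[v,Q]=O(\|v\|^\alpha)$ as $v\to0$ in $T_Q(0)$.

Let $F(u)=(-u_1u_2,0,u_2)$, $\bar u=0$, and $w=(1,0)$. Then $Lh=(0,0,h_2)$ and $Bh=(-h_2,0,0)$. Since $\beta>2$, we get $\M=\R^2$, so \eqref{rob} holds. For $s>0$, consider
\[
q(s):=\Big(\tfrac{j+1}{j}s^{2j+1},\,-\tfrac{2j+1}{j}s^{j+1},\,0\Big).
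\]
By the inequality of arithmetic and geometric means, the polynomial associated with $q(s)$ is nonnegative on $\R_+$ and vanishes at $x=s$. Hence $q(s)\in Q$ and $z:=-(1,s^j,s^{j+1})\in N_Q(q(s))$. With $t:=s^{j+1}$ we have $F'(tw)^\top z=0$ and $\|q(s)\|=O(t)$ as $s\searrow0$. Therefore $\Reg(tw,-q(s);S)=0$ and $r_S(w)=0$, so $S$ is not metrically 2-regular.
\end{example}

Bounded curvature alone is not enough either.

\begin{example}
Let $a_k:=2^{-k^2}$ and $f(x):=\sup_{k\ge1}a_k\max\{|x|-a_k,0\}$, and let $Q\subset\R^2$ be the epigraph of $f$. Since $0\le f(x)\le x^2/4$, this convex set has bounded curvature at $\bar q=0$. Let $F(u)=(u_2,u_1u_2)$, $\bar u=0$, and $w=(1,0)$. From $f(\pm a_k)\le a_ka_{k+1}=o(a_k^2)$ we get $\M=\R^2$, so \eqref{rob} holds. On the other hand, $f(2a_k)=a_k^2$ and $z_k:=(a_k,-1)\in N_Q(2a_k,a_k^2)$. Since $F'(a_kw)^\top z_k=0$, we again have $r_S(w)=0$.
\end{example}

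\section{Conclusions and Future Research}\label{s7}

For the mappings \eqref{S} with an admissible convex block, metric 2-regularity and its exact bound are determined by the pointbased quantity \eqref{gamma}. The two blocks contribute curvature in different ways. A curved graph of $P$ changes the second derivative, while a curved set $Q$ restricts the directions in which that derivative may be used.

Several questions remain. For nonpolyhedral $Q$, Theorem~\ref{formula} gives the infimum of the subderivative over $\zeta\in T_Q(\bar q)$ but not its value at each $\zeta$. For Gfrerer regularity in one prescribed direction, it therefore yields only a sufficient condition. Our results also do not cover arbitrary nonconvex closed sets, for which \cite{JM} gives sufficient conditions. Finally, it would be useful to allow nonpolyhedral cones $\Omega$ in (A2), as is needed for semidefinite complementarity systems without strict complementarity.

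\end{document}
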